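# What Private Counts Can Prove on Any Catalog: The Doubly Exponential Cohort Cost of Ranker Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact item counts bound the performance difference between two recommenders even when purchases cannot be linked to users. We ask whether one differentially private release, made without seeing the recommendations, can prove the same comparisons when the catalog is as large as the cohort or larger. It can. From the ordinary Laplace histogram of $n$ users, both sharp endpoints can be estimated with error $O(k\ln\ln\ln n/\ln\ln n)$ for slates of length $k$, whatever the catalog size. This slow rate is unavoidable up to its exponent. For Recall@$k$ and NDCG@$k$ with any $k\ge2$, every private release of the counts has worst-case error at least $(\ln\ln n)^{-8}$. The cohort size needed to retain every comparison that exact counts prove with margin $\delta$ is therefore doubly exponential in a power of $1/\delta$. For $k=1$ it is polynomial.

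## I. Introduction

Suppose a merchant publishes one private histogram of a cohort's purchases. An evaluator later wants to compare two rankers whose slates the merchant has never seen. Xu, Wang and Zhou [1] showed that exact counts determine a sharp interval for the metric difference, with endpoints given by a transportation problem. The remaining question is how much of that information privacy must destroy.

Their private procedure optimizes over a confidence box for the counts. For $m$ items, its guarantee on the excess width is of order $m\ln m/(\epsilon n)$, which exceeds the range of the metric for the full histograms of both their cohorts. This leaves open whether the difficulty lies in the box, in the Laplace mechanism, or in the problem itself. When most items sell once or never, no private release can recover the histogram. The evaluator, however, needs only two optimal values.

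We prove three results, for any fixed privacy parameter $\epsilon$.

- **The catalog size can be removed.** The release used in [1] determines both endpoints to within $13k\ln\ln\ln n/\ln\ln n$ for all large $n$. The guarantee allows arbitrary slates and linkage, as well as history exclusions, and fails with probability at most $e^{-\sqrt n}$ (Theorem 1).
- **No release does substantially better.** For every $k\ge2$ and every private release of the counts, there are comparisons that exact counts prove with margin $(\ln\ln n)^{-8}$ and that a valid private rule almost never proves. This holds even under approximate privacy (Theorem 2).
- **The difficulty begins at two items.** For top-1 slates and bounded histories, the error is $O(\sqrt{\ln n/n})$ (Proposition 3).

The main construction is a pair of random networks with $4r$ vertex types. Their maximum flows per vertex differ by order $1/r$, yet their statistics agree exactly on every tree with fewer than $2^{r-2}$ vertices. We encode the networks so that a private release exposes only trees of logarithmic size. These two logarithms produce the rate.

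## II. Setting and a Top-1 Example

### A. A top-1 example

Ranker $A$ shows each user $i$ a different item $a_i$, and ranker $B$ shows everyone the item $z$. Half of the users buy $z$. The others buy distinct items that appear on no slate. Every assignment consistent with the counts gives a Hit@1 difference of $-1/2$.

Now add Laplace noise of scale $b=2/\epsilon$ and form the box of [1], with half-width $b\ln(m/\alpha)$. Move each purchase other than $z$ to a distinct $a_i$. No count changes by more than one, so the new histogram lies in the box with probability at least $1-\alpha e^{1/b}$. It permits a difference of zero. The box then abstains, however large $n$ is.

The information has not been lost. For these slates, $n$ times the upper endpoint is $\sum_i\min(c_{a_i},1)-c_z$. Each term has an unbiased estimator of bounded variance, and the errors average out. With longer slates, users compete for items and the endpoint no longer separates in this way.

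### B. Formal setting

We use the cohort-level model of [1]. There are $n$ users and a catalog $\mathcal I$ of $m$ items. User $i$ has a public history $H_i$ with $|H_i|\le h$, candidates $C_i=\mathcal I\setminus H_i$ with $|C_i|>2k$, and one outcome $s_i\in C_i$. Each ranker shows $k$ distinct candidates. Rank $p$ earns credit $w(p)=1$ under Recall@$k$ and $w(p)=1/\log_2(p+1)$ under NDCG@$k$. Let $q_i(j)\in[-1,1]$ be the credit of $A$ minus that of $B$ if user $i$ buys $j$. The target is $D=\frac1n\sum_iq_i(s_i)$.

**Sharp interval.** Outcomes are known for a linked set $V$ and unknown for its complement $W$. Let $c_j$ count the users of $W$ who bought $j$. A *completion* gives each user of $W$ a candidate so that these counts hold. Let $F(c)$ be the largest value of $\sum_{i\in W}q_i(s_i)$ over completions. The upper endpoint is
$$U=\frac1n\Big(\sum_{i\in V}q_i(s_i)+F(c)\Big).$$
The lower endpoint $L$ is minus the upper endpoint with the rankers exchanged. Exact counts prove a comparison *with margin* $\delta$ if $L\ge\delta$ or $U\le-\delta$.

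**Release.** A *count release* is a randomized function of the cohort's item counts that does not see the slates. It is $(\epsilon,\gamma)$-private if its output laws $\nu,\nu'$ satisfy $\nu(E)\le e^\epsilon\nu'(E)+\gamma$ for all events $E$ whenever two count vectors differ by moving one purchase. The Laplace histogram is $(\epsilon,0)$-private. After subtracting linked purchases, it gives $y_j=c_j+Z_j$ with independent Laplace variables of scale $b=2/\epsilon$.

**Decisions.** A rule sees the slates, the public data and the release, and announces $A$, announces $B$, or abstains. It is *valid at level* $\alpha$ if, for all slates and outcomes, it announces a wrong direction with probability at most $\alpha$. Slates may be related to purchases in any way, but they do not depend on the randomness of the release.

We use McDiarmid's inequality in the following form. If a function of $N$ independent variables changes by at most $a$ when one variable changes, it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(Na^2))$.

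## III. Sharp Bounds from Noisy Counts

We reduce an endpoint to sparse matching problems and approximate each matching value by terms that depend on few counts. We then remove the bias that the noise causes in each term. Assume $W\ne\emptyset$, since otherwise $D$ is known.

### A. From completions to sparse matchings

Let $E_i=H_i\cup\{j:q_i(j)\ne0\}$. An *anchor* $\pi$ consists of a set $E=E_{i}$, for some $i\in W$, and prices $\pi_j\in[-2h-2,1]\cap\frac1n\mathbb Z$ for $j\in E$. There are at most $n((2h+3)n+1)^{2k+h}$ anchors. Given an anchor, define for every $i\in W$
$$o_i=\max\Big(0,\max_{j\in E\cap C_i}(q_i(j)-\pi_j)\Big).$$
Put $v_{ij}=(q_i(j)-o_i)_+$ for $j\in C_i\setminus E$ and $v_{ij}=0$ otherwise. These weights are public and lie in $[0,1]$. At most $k$ are positive for each user. Define
$$M_\pi(c)=\max\Big\{\sum_{i,j}v_{ij}x_{ij}:\ x\ge0,\ \sum_jx_{ij}\le1,\ \sum_ix_{ij}\le c_j\Big\}.$$
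Linear programming duality gives
$$M_\pi(c)=\min_{p\ge0}\ \sum_jc_jp_j+\sum_{i\in W}\max\Big(0,\max_j(v_{ij}-p_j)\Big),\tag{1}$$
and the minimum is attained with all $p_j\le1$.

**Proposition 1 (Anchors).** *Let $F_\pi(c)=\sum_{j\in E}\pi_jc_j+\sum_{i\in W}o_i+M_\pi(c)$. Then*
$$F(c)\le\min_\pi F_\pi(c)\le F(c)+1.$$

*Proof.* For $p\in\mathbb R^{\mathcal I}$, put
$$\Psi(p)=\sum_jc_jp_j+\sum_{i\in W}\max\Big(0,\max_{j\in C_i}(q_i(j)-p_j)\Big).$$
Every completion has value $\sum_jc_jp_j+\sum_i(q_i(s_i)-p_{s_i})\le\Psi(p)$. By (1), $F_\pi$ is the minimum of $\Psi$ over prices that equal $\pi$ on $E$ and are nonnegative elsewhere. This proves the first inequality.

For the second, let $\lambda=2h+1$. Consider partial assignments that respect candidates and use at most $c_j$ units of each item $j$, with weights $q_i(j)+\lambda$. Suppose user $i$ is unassigned. Since a completion exists, there is an augmenting path from $i$. A shortest one visits distinct items, and every item after the first lies in $H_i$, because otherwise $i$ could take it directly. Augmenting therefore moves at most $h$ other users and changes the weight by at least $\lambda-1-2h=0$. Hence the best partial assignment has weight $F(c)+\lambda|W|$.

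Integrality of bipartite matching and duality now give $p\in[0,2h+2]^{\mathcal I}$ with
$$F(c)+\lambda|W|=\sum_jc_jp_j+\sum_{i\in W}\max\Big(0,\max_{j\in C_i}(q_i(j)+\lambda-p_j)\Big).$$
In particular,
$$\sum_jc_jp_j+\sum_{i\in W}\max_{j\in C_i}(q_i(j)-p_j)\le F(c).\tag{2}$$
The left side is unchanged by a common shift of all prices, since $\sum_jc_j=|W|$. Subtract $\max_{i\in W}\min_{j\notin E_i}p_j$ from every price, and let $i^*$ attain this maximum.

Every user now has a candidate with zero contribution and nonpositive price, so the left side of (2) equals $\Psi(p)$. All prices are at least $-2h-2$, and those outside $E_{i^*}$ are nonnegative. Lowering prices above $1$ to $1$ does not increase $\Psi$. Rounding the prices in $E_{i^*}$ up to the grid increases it by at most $|W|/n\le1$. These prices form the required anchor. ∎

### B. A local approximation

Fix an anchor and write $M=M_\pi$. Let $d_j$ be the number of users with $v_{ij}>0$, and discard items with $d_j=0$. Then $\sum_jd_j\le kn$. For a real vector $u$, define $M(u)$ by first clipping each $u_j$ to $[0,d_j]$. By (1),
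$$|M(u)-M(u')|\le\|u-u'\|_1.\tag{3}$$
Given an integer $R\ge1$, call an item *light* if $d_j\le R^2$ and *heavy* otherwise. Put $S=(kR^2)^R$.

**Proposition 2 (Local approximation).** *There is a function $\bar M$ with $|\bar M(u)-M(u)|\le3kn/R$ for all $u$. It is a finite average of sums $\sum_{i\in W}\varphi_i(u)$. In each sum, every term takes values in $[0,k+1]$ and depends on at most $S$ coordinates, and every light coordinate enters at most $S$ terms.*

*Proof.* Clip $u$. For each heavy item $j$, partition its users uniformly at random into $\lceil d_j/R^2\rceil$ groups of prescribed sizes at most $R^2$. Give a group of size $g$ its own copy of $j$, with capacity $u_jg/d_j$. This cannot increase the matching value.

Take an optimal solution before splitting. Its load on a copy has mean at most the copy's capacity and variance at most $g/4$, by sampling without replacement. The expected overload is thus at most $R/4$. There are at most $2kn/R^2$ copies. Removing the overloads shows that splitting loses at most $kn/(2R)$ in expectation.

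Now fix a split instance, and let $u_j$ and $d_j\le R^2$ refer to its items. Smooth the dual (1), as in [2], by replacing the maximum for user $i$ with
$$\frac1R\ln\Big(1+\sum_{j:v_{ij}>0}e^{R(v_{ij}-p_j)}\Big).$$
On the box $0\le p\le1$, this raises the objective by between $0$ and $n\ln(k+1)/R\le kn/R$. The Hessian is at most $R\operatorname{diag}(d_j)$.

For a convex function with $\Lambda$-Lipschitz gradient, $R$ steps of the accelerated projected gradient method have objective error at most $2\Lambda\|x_0-x^*\|^2/(R+1)^2$ [3, Theorem 4.4]. Run this method on the box in the variables $\sqrt{d_j}\,p_j$, starting from zero. Here $\Lambda=R$ and $\|x_0-x^*\|^2\le kn$. The resulting prices therefore bring the unsmoothed dual within $3kn/R$ of its minimum. That dual value is $\sum_i\varphi_i$, where
$$\varphi_i=\sum_{j:v_{ij}>0}\frac{u_jp_j}{d_j}+\max\Big(0,\max_{j:v_{ij}>0}(v_{ij}-p_j)\Big)\in[0,k+1].$$

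Call two items adjacent if they share a user. A closed neighborhood has at most $kR^2$ items, and after $R$ steps a price depends only on capacities within distance $R-1$. Both dependence bounds follow. Let $\bar M$ be the average over splittings. Then $-kn/(2R)\le\bar M-M\le3kn/R$. ∎

### C. Differentially private counts

We use the Laplace debiasing identity of Calmon et al. [4], applied coordinatewise as in [5]. Let $\Gamma(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and zero elsewhere. Put $\psi=\Gamma-b^2\Gamma''$ on $[-1,1)$ and zero elsewhere, using the right derivative at $-1$. Two integrations by parts give $\mathbb E\,\psi(x+Z_j)=\Gamma(x)$. Consequently, for integers $a$ and real $y$,
$$\mathbb E\,\psi(y_j-a)=\mathbf 1[c_j=a],\qquad\sum_{a\in\mathbb Z}\psi(y-a)=1,\qquad\sum_{a\in\mathbb Z}|\psi(y-a)|\le\kappa:=1+\pi^2b^2.\tag{4}$$
In this paragraph only, $\pi$ is the usual constant.

**Theorem 1 (Catalog-free certificate).** *Fix $k\ge1$ and $\epsilon>0$. Let $n\ge n_0(k,\epsilon)$ and $h\le n^{1/4}$. For every catalog, linked set and pair of rankers, there are estimators $\hat L,\hat U$, computed from the Laplace histogram and the evaluator's data, such that for all outcomes*
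$$\Pr\Big(\max\big(|\hat L-L|,|\hat U-U|\big)>\delta_n\Big)\le e^{-\sqrt n},\qquad\delta_n=\frac{13k\ln\ln\ln n}{\ln\ln n}.$$

*Proof.* Take $R=\lfloor\ln\ln n/(3\ln\ln\ln n)\rfloor$. Then $S\le(\ln n)^{2/3+o(1)}$, so $\kappa^S=n^{o(1)}$. For each anchor define the finite sum
$$\hat M_\pi=\sum_{a\in\mathbb Z^{\rm light}}\bar M(a,y_{\rm heavy})\prod_{j\ \rm light}\psi(y_j-a_j).$$
Conditional on the heavy coordinates, its mean is $\bar M(c_{\rm light},y_{\rm heavy})$.

By (4), the transform of each $\varphi_i$ depends only on the coordinates of $\varphi_i$ and is bounded by $(k+1)\kappa^S$. Changing one light coordinate thus changes $\hat M_\pi$ by at most $2S(k+1)\kappa^S=n^{o(1)}$. There are at most $kn$ light coordinates. By McDiarmid's inequality, a deviation above $n^{0.9}$ from the conditional mean has probability at most $2\exp(-n^{0.8-o(1)})$.

Since $\mathbb Ee^{|Z_j|/(2b)}=2$, any fixed set $X$ of items satisfies
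$$\Pr\Big(\sum_{j\in X}|Z_j|>2b(|X|+x)\Big)\le e^{-x}.\tag{5}$$
Apply this with $x=n^{0.6}$ to the heavy items, of which there are at most $kn/R^2$, and to the anchor's set $E$. Put $\hat F_\pi=\sum_{j\in E}\pi_jy_j+\sum_io_i+\hat M_\pi$. Outside the three exceptional events, (3) and Proposition 2 give
$$|\hat F_\pi-F_\pi(c)|\le\frac{3kn}R+n^{0.9}+2b\Big(\frac{kn}{R^2}+n^{0.6}\Big)+2b(2h+2)(2k+h+n^{0.6}).$$

There are $\exp(O(n^{1/4}\ln n))$ anchors, so this holds for all of them except with probability $e^{-\sqrt n}/2$. By Proposition 1, $\min_\pi\hat F_\pi$ is then within $4kn/R\le n\delta_n$ of $F(c)$ for large $n$. Add the linked contributions and divide by $n$ to obtain $\hat U$. Exchanging the rankers gives $\hat L$. ∎

Except with probability $e^{-\sqrt n}$, the interval $[\hat L-\delta_n,\hat U+\delta_n]$ contains $D$ and decides any comparison with margin above $2\delta_n$. One release supports $\alpha e^{\sqrt n}$ comparisons at joint level $\alpha$.

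**Proposition 3 (Top-1 slates).** *For $k=1$ and $h\le n^{1/4}$, both endpoints can be estimated with error $O_\epsilon(\sqrt{(h+1)\ln n/n})$ with probability at least $1-1/n$.*

*Proof.* Each user has at most one positive weight, so $M_\pi(c)=\sum_jM_j(c_j)$ for at most $n$ functions $M_j$, each $1$-Lipschitz after clipping. Estimate term $j$ by $\sum_aM_j(a)\psi(y_j-a)$. By (4), the errors are independent, centered, and bounded by $\kappa(|Z_j|+1)$. Bernstein's inequality bounds their sum by $O_\epsilon(\sqrt{nx}+x)$ except with probability $2e^{-x}$. Take $x$ to be a large multiple of $(h+1)\ln n$, use (5) for the set $E$, and take a union bound over anchors. ∎

## IV. A Limit for Every Private Release

We construct two distributions of instances whose upper endpoints have opposite signs, and show that the evaluator cannot distinguish them. Fix $\epsilon>0$ and let $n$ be large. Set
$$r=\lceil\log_2\ln n\rceil+2,\qquad\Delta=2^{17}r^6,\qquad t=\Big\lfloor\frac{\ln n}{4\ln(17\Delta)}\Big\rfloor,$$
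$$\beta=\frac{2e^{4\epsilon}}{1+2e^{4\epsilon}},\qquad J=\Big\lceil\frac{4\ln n}{t\ln(1/\beta)}\Big\rceil.$$
These choices give
$$t+1<2^{r-2},\quad(17\Delta)^t\le n^{1/4},\quad\beta^{Jt/2}\le n^{-2},\quad J=O_\epsilon(\ln r),\quad Jt=O_\epsilon(\ln n).\tag{6}$$

### A. Two models that agree on small trees

For each level $\ell\in\{1,\dots,r\}$ and side $\sigma\in\{+,-\}$, introduce a *genuine* type $g_\ell^\sigma$ of mass $1$ and a *decoy* type $z_\ell^\sigma$ of mass $\eta=1/(8r)$. Write $\mu$ for the masses. The decoys have total mass $1/4$, and the total mass of all types is $\mu_*=2r+1/4$. A random type has law $\mu/\mu_*$.

The hierarchy of decoys follows an idea of Behnezhad, Roghani and Rubinstein [6]. We choose its weights to produce an exact cancellation.

Let $f_\ell^\sigma$ equal $1$ at $g_\ell^\sigma$, $1/2$ at $z_\ell^\sigma$, and zero elsewhere. Define a symmetric matrix $K_0$ as follows. For a type $y$ of level greater than $\ell$,
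$$K_0(g_\ell^\sigma,y)=f_{\ell+1}^\sigma(y),\qquad K_0(z_\ell^\sigma,y)=\frac2\eta\big(1-f_{\ell+1}^\sigma(y)\big).\tag{7}$$
Within a level, the only nonzero off-diagonal entries are
$$K_0(z_\ell^+,z_\ell^-)=\frac1\eta,\qquad K_0(g_\ell^\sigma,z_\ell^\sigma)=\rho_\ell:=\frac{e(z_\ell^\sigma)-e(g_\ell^\sigma)+1}{1+\eta/2}.\tag{8}$$
Here $e(x)$ is the sum of $\mu(y)K_0(x,y)$ over types $y$ outside the pair $\{g_\ell^\sigma,z_\ell^\sigma\}$ containing $x$. It does not involve any $\rho_\ell$ and is the same on both sides.

We check that the entries are nonnegative and polynomially bounded. Each lower level contributes at most $4$ to $e(x)$, and contributes at least as much for a decoy as for its genuine partner. The same and higher levels contribute at most $1+\eta/2$ for a genuine type, and between $1$ and $1+32r^2$ for a decoy. Hence $0<\rho_\ell\le34r^2$.

The matrix $K_1$ has the same off-diagonal entries except for one link:
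$$K_1(g_r^+,g_r^-)=K_1(g_r^-,g_r^+)=1.$$
In both matrices, $\sum_{y\ne x}\mu(y)K(x,y)\le68r^2$. Choose the diagonals so that $\sum_y\mu(y)K(x,y)=70r^2$ for every $x$. All entries are then in $[0,560r^3]$. Define edge probabilities $P_0=K_0/(560r^3)$ and $P_1=K_1/(560r^3)$.

Let $\mathcal A_\ell$ be the algebra of functions on types that take a single value on all levels greater than $\ell$.

**Proposition 4 (Tree identity).** *Give the vertices of a tree with fewer than $2^{r-2}$ vertices independent random types $\theta_v$. Let $\chi_v\in\mathcal A_1$, and choose $P_{uv}\in\{P_0,P_1\}$ for each edge. Then*
$$\mathbb E\Big[\prod_v\chi_v(\theta_v)\prod_{uv}P_{uv}(\theta_u,\theta_v)\Big]$$
*does not depend on the choices $P_{uv}$.*

*Proof.* Let $T_i\phi(x)=\sum_y\mu(y)P_i(x,y)\phi(y)/\mu_*$. Then
$$T_i=\frac{70r^2I+\Lambda_i}{560r^3\mu_*},\qquad\Lambda_i\phi(x)=\sum_y\mu(y)K_i(x,y)\big(\phi(y)-\phi(x)\big).$$
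Thus $T_0=T_1$ on $\mathcal A_{r-1}$. For $2\le\ell\le r-1$, put
$$\mathcal S_\ell=\mathcal A_{\ell-1}+\operatorname{span}(f_\ell^+,f_\ell^-)\subseteq\mathcal A_\ell.$$
A function belongs to $\mathcal S_\ell$ exactly when its restriction to levels at least $\ell$ is a combination of $1,f_\ell^+,f_\ell^-$. In particular, $\mathcal S_\ell$ is closed under multiplication by $\mathcal A_{\ell-1}$.

We claim that $\Lambda_0\mathcal S_\ell\subseteq\mathcal S_\ell$. First let $\phi\in\mathcal A_{\ell-1}$. Subtracting a constant, assume that $\phi$ vanishes on levels at least $\ell$. On those levels, (7) shows that $\Lambda_0\phi$ is a combination of $1,f_\ell^+,f_\ell^-$.

Next let $\phi=f_\ell^\sigma$. There are three cases.

- On levels greater than $\ell$, (7) gives $\Lambda_0\phi=f_{\ell+1}^\sigma+\frac\eta2\cdot\frac2\eta(1-f_{\ell+1}^\sigma)=1$.
- At $g_\ell^{-\sigma}$ and $z_\ell^{-\sigma}$, the values are $0$ and $1/2$. They agree with $1-f_\ell^{-\sigma}$.
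- At $g=g_\ell^\sigma$ and $z=z_\ell^\sigma$, the values are $-e(g)-\eta\rho_\ell/2$ and $(\rho_\ell-e(z))/2$. By (8), $\Lambda_0\phi(z)-1=\frac12(\Lambda_0\phi(g)-1)$. They agree with $1$ plus a multiple of $f_\ell^\sigma$.

This proves the claim. Both $T_0$ and $T_1$ therefore preserve $\mathcal S_\ell$, and they coincide on it.

Root the tree and define messages by $\phi_v=\chi_v\prod_{u\text{ child of }v}T_{uv}\phi_u$. We show by induction on subtree size that, for $1\le j\le r-2$, a subtree with fewer than $2^j$ vertices has a message in $\mathcal S_{j+1}$ that is independent of the choices.

For a single vertex, $\chi_v\in\mathcal A_1\subseteq\mathcal S_{j+1}$. Otherwise $j\ge2$, and at most one child subtree has $2^{j-1}$ or more vertices. Its factor lies in $\mathcal S_{j+1}$. The other children's factors lie in $\mathcal S_j\subseteq\mathcal A_j$, and $\chi_v\in\mathcal A_j$. The product lies in $\mathcal S_{j+1}$, and no factor depends on the choices. Averaging the root message finishes the proof. ∎

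### B. The models have different flows

Erdős and Sachs [7] proved that, for $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $4d^{g-1}$ vertices. Take $d=2\Delta$ and $g=t+1$. By (6), this graph has at most $4n^{1/4}$ vertices. Form a *host graph* from disjoint copies, with a total of $N$ vertices, where
$$\frac n{200\Delta J}\le N\le\frac n{100\Delta J}.$$
Orient it along Euler tours, so that every in-degree and out-degree is $\Delta$.

In model $i\in\{0,1\}$, vertices receive independent random types. Given the types, each edge $uv$ is independently *open* with probability $P_i(\theta_u,\theta_v)$. Write $\xi_e=1$ for an open edge and $\xi_e=0$ otherwise. A vertex is *marked* as a source if its type is $g_1^+$ and as a sink if its type is $g_1^-$. Let $\Phi$ be the largest number of vertex-disjoint open directed paths from sources to sinks.

**Proposition 5 (Flow gap).** *With probability $1-o(1)$, $\Phi\le N/(3\mu_*)$ in model $0$ and $\Phi\ge2N/(3\mu_*)$ in model $1$.*

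*Proof.* In model $0$, no open edge joins genuine types on opposite sides. Every source-to-sink path contains a decoy, so $\mathbb E\Phi\le N/(4\mu_*)$.

In model $1$, consider consecutive types $x,y$ on the chain
$$g_1^+,\dots,g_r^+,g_r^-,\dots,g_1^-.$$
A vertex of type $x$ has a binomial number of open edges to type $y$, with mean $d=\Delta/(560r^3\mu_*)\ge64r^2$. The same holds for the edges entering a vertex of type $y$ from type $x$. Put weight $1/d$ on each such edge. The expected total weight is $N/\mu_*$, and the expected load above $1$ at a vertex of either type is at most $1/(2\sqrt d)$.

Removing the overloads leaves a fractional bipartite matching. By integrality, a maximum matching misses at most $N/(\mu_*\sqrt d)$ vertices of type $x$ in expectation. Follow these matchings from the sources. The resulting paths are disjoint, and each reaches a sink or stops at a missed vertex. Hence
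$$\mathbb E\Phi\ge\frac N{\mu_*}\Big(1-\frac{2r}{\sqrt d}\Big)\ge\frac{3N}{4\mu_*}.$$

Finally, group each vertex's type with the random coins of its outgoing edges. Changing one group affects only that vertex and its incident edges, so it changes $\Phi$ by at most one. A deviation of $N/(12\mu_*)$ has probability at most $2\exp(-N/(72\mu_*^2))=o(1)$. ∎

### C. Encoding the flow as a ranker comparison

For every host edge $e$, draw uniform $x_e,a_e\in\{0,1\}^J$, independently of each other and of everything else. Put
$$\zeta_e=\langle a_e,x_e\rangle\bmod2,\qquad\omega_e=\xi_e\oplus\zeta_e.$$
The purchases will encode $x$. The slates will encode $a$, $\omega$ and the marks.

**Proposition 6 (Encoding).** *Fix $k\ge2$ and either metric. For every $m\ge n$, these data define an instance with $n$ unlinked users and empty histories such that:*

1. *The counts depend only on $x$, and flipping one bit moves four purchases.*
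2. *The slates depend only on $a$, $\omega$ and the marks.*
3. *$0\le nU-w(2)\big(\Phi-N/(2\mu_*)\big)<1$.*

*Proof.* **Network.** We first build a directed network with unit arc capacities and three special nodes $\mathsf{src},\mathsf{snk},\mathsf{dead}$. Each host vertex $v$ contributes three arcs:

- an arc $v_{\rm in}\to v_{\rm out}$;
- an arc from $\mathsf{src}$, leading to $v_{\rm in}$ if $v$ is a source and to $\mathsf{dead}$ otherwise;
- an arc from $v_{\rm out}$, leading to $\mathsf{snk}$ if $v$ is a sink and to $\mathsf{dead}$ otherwise.

A *switch* from node $u$ to node $v$ has two new nodes $p,p'$, arcs $u\to p$ and $p'\to v$, and a middle arc. The middle arc is $p\to p'$ when the switch is on and $p'\to p$ when it is off. Flow can pass only when it is on.

For a host edge $e=uv$, create nodes $(e,i,y)$ for $0\le i\le J$ and $y\in\{0,1\}$. Add arcs $u_{\rm out}\to(e,0,\omega_e)$ and $(e,J,1)\to v_{\rm in}$. For $1\le i\le J$ and $y,\iota\in\{0,1\}$, add a switch
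$$\text{from }(e,i-1,y)\text{ to }(e,i,y\oplus a_{e,i}\iota),\quad\text{on exactly when }x_{e,i}=\iota.$$
A unit entering this gadget can reach the last layer only in state $\omega_e\oplus\zeta_e=\xi_e$. It can therefore cross exactly when $e$ is open, and the network has maximum flow $\Phi$. The number of arcs is $Q=3N+N\Delta(12J+2)\le n/5$.

**Node counts.** Make each node an item whose count is its out-degree, except that $\mathsf{src}$ has count $0$ and $\mathsf{snk}$ has count $N$. These counts sum to $Q$. The marks, $a$ and $\omega$ affect only heads of arcs, so they do not affect the counts. Flipping one bit of $x$ reverses four middle arcs, and each reversal moves one unit between $p$ and $p'$.

The largest number of arcs that can each be assigned to one of their endpoints, within these counts, is $Q-N+\Phi$. To attain it, assign every arc not leaving $\mathsf{src}$ to its tail, and then assign all arcs on $\Phi$ disjoint flow paths to their heads. For the upper bound, let $X$ be the source side of a minimum cut. The counts in $X$ sum to the number of arcs inside $X$ plus $\Phi-N$. At least $N-\Phi$ of those arcs remain unassigned.

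**Users.** For each arc with endpoints $u,v$, create an item $o$ of count one and two users whose $A$-slates begin $(o,u)$ and $(o,v)$. Index the users of a middle arc by its endpoints $p,p'$, so that their slates do not depend on its direction. Fill all other slate positions with fixed items of count zero.

Such a pair earns at most $1+w(2)$ for $A$ if one of its users takes an endpoint, and at most $1$ otherwise. It earns exactly $1+w(2)$ if one user takes an endpoint and the other takes $o$. The largest total credit for $A$ is therefore $Q+w(2)(Q-N+\Phi)$.

Add $n-2Q$ padding users whose $A$-slates contain only zero-count items. Ranker $B$ shows everyone one new item at rank one, followed by zero-count items. Give that item the count
$$c^*=\big\lfloor Q+w(2)\big(Q-N+N/(2\mu_*)\big)\big\rfloor\le2Q.$$
Put the remaining $n-2Q-c^*\ge0$ purchases on an item shown to nobody. The construction uses $2Q+O(k)\le n$ items, and further items have count zero.

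Every completion gives $B$ total credit $c^*$. Assigning those purchases to padding users lets $A$ attain its largest credit. Thus $nU=Q+w(2)(Q-N+\Phi)-c^*$, which gives the third claim. ∎

### D. What a private release hides

Let $O$ be the output of any $(\epsilon,n^{-2})$-private count release on this instance. By Proposition 6 and group privacy, the map $x\mapsto O$ is $(4\epsilon,\gamma)$-private under bit flips, with $\gamma=4e^{3\epsilon}n^{-2}$.

**Proposition 7 (Indistinguishability).** *The laws of $(\text{marks},a,\omega,O)$ in the two models have total variation distance $O_\epsilon(n^{-3/4}\ln n)$.*

*Proof.* **Step 1: parities of many edges are hidden.** For any set $\tau$ of $t$ host edges, we claim that
$$\mathbb E\Big|\mathbb E\big[(-1)^{\sum_{e\in\tau}\zeta_e}\,\big|\,a,O,x_{-\tau}\big]\Big|\le\beta^{Jt/2}+2Jt\gamma,\tag{9}$$
where $x_{-\tau}$ denotes the bits of all other edges. The argument uses the unpredictability of private inputs, as in [8].

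Fix $x_{-\tau}$ and order the $Jt$ bits of $x_\tau$. Condition on the bits before a given position. Let $p_0,p_1$ be the densities of $O$, with respect to a common measure, for the two values of the next bit. These mixtures satisfy the $(4\epsilon,\gamma)$ privacy inequality. If $u$ is the probability of $\{p_\iota>2e^{4\epsilon}p_{1-\iota}\}$ under $p_\iota$, then $u\le u/2+\gamma$. Except with probability $2\gamma$, the true next bit therefore has posterior probability at most $\beta$.

By the chain rule, the true $x_\tau$ has posterior probability at most $\beta^{Jt}$, except with probability $2Jt\gamma$. Let $p'$ be the part of the posterior consisting of atoms of mass at most $\beta^{Jt}$. The remainder has expected mass at most $2Jt\gamma$. Since $a$ is uniform and independent of $(x,O)$, Cauchy–Schwarz and Parseval's identity give
$$\mathbb E_a\Big|\sum_{x_\tau}p'(x_\tau)(-1)^{\langle a_\tau,x_\tau\rangle}\Big|\le\Big(\sum_{x_\tau}p'(x_\tau)^2\Big)^{1/2}\le\beta^{Jt/2}.$$
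This proves (9).

**Step 2: change one edge.** Replace $P_0$ by $P_1$ one host edge at a time. Let $\nu,\nu'$ be the laws of $(\text{marks},\xi)$ before and after the replacement at $e_0$. These variables are independent of $(x,a,O)$. Given $(a,O)$, let $p$ be the posterior law of $\zeta$. The two conditional laws of $(\text{marks},\omega)$ differ by $(\nu-\nu')*p$, where convolution acts on the edge bits modulo two.

Let $\mathsf E_e$ be the operator on signed measures that replaces bit $e$ by a uniform bit, and let $\mathsf D_e=I-\mathsf E_e$. These operators commute with each other and with convolution. Each has $\ell_1$ operator norm at most one. For sets of edges, subscripts denote products.

We expand the identity operator by exploring from $e_0$. Start with $\tau=\partial=\emptyset$. In a fixed order, choose an edge $e\notin\tau\cup\partial\cup\{e_0\}$ that touches $\tau\cup\{e_0\}$. Use $I=\mathsf D_e+\mathsf E_e$ to branch, adding $e$ to $\tau$ in the first branch and to $\partial$ in the second. Stop when $|\tau|=t$ or no such edge remains. Then
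$$I=\sum_{\text{leaves}}\mathsf D_\tau\mathsf E_\partial.\tag{10}$$

**Step 3: small clusters cancel.** Consider a leaf with $|\tau|<t$. By the girth condition, $\tau\cup\{e_0\}$ is a tree with at most $t+1$ vertices. Every other edge touching it lies in $\partial$.

After the bits in $\partial$ are made uniform, the marks and bits of this tree are independent of all remaining marks and bits. The remaining variables have the same law under $\nu$ and $\nu'$. So do those of the tree. Indeed, indicators of marks belong to $\mathcal A_1$, and expanding the factor $1-P_{uv}$ for each closed edge expresses every probability through expectations covered by Proposition 4. Hence $\mathsf E_\partial(\nu-\nu')=0$.

**Step 4: large clusters are negligible.** A leaf with $|\tau|=t$ is reached within $2\Delta(t+2)\le6\Delta t$ decisions. There are at most
$$\binom{6\Delta t}t\le(17\Delta)^t\le n^{1/4}$$
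such leaves. For each of them,
$$\big\|\mathsf D_\tau\mathsf E_\partial\big((\nu-\nu')*p\big)\big\|_1\le2\|\mathsf D_\tau p\|_1=2\sum_{\zeta_{-\tau}}\Big|\sum_{\zeta_\tau}(-1)^{\sum_{e\in\tau}\zeta_e}p(\zeta)\Big|.$$
Thus $\mathbb E\|\mathsf D_\tau p\|_1$ is the left side of (9) with $\zeta_{-\tau}$ in place of $x_{-\tau}$. Since $(a,x_{-\tau})$ determines $\zeta_{-\tau}$, Jensen's inequality bounds it by (9), which is $O_\epsilon(n^{-2}\ln n)$ by (6).

Sum over the leaves in (10) and over the at most $n$ edge replacements. ∎

**Theorem 2 (Cost of privacy).** *Fix $k\ge2$, $\epsilon>0$, and either Recall@$k$ or NDCG@$k$. Let $n$ be sufficiently large, $m\ge n$, and $\delta=(\ln\ln n)^{-8}$. The following hold for every $(\epsilon,n^{-2})$-private count release, even with empty histories.*

1. *Every estimator of $U$ has error at least $\delta$ with probability at least $1/2-o(1)$ on some instance.*
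2. *For every rule valid at level $\alpha$, there is an instance with $U\le-\delta$ on which the rule announces $B$ with probability at most $\alpha+o(1)$.*

*The $o(1)$ terms are uniform over releases, estimators and rules.*

*Proof.* Our parameters give
$$\frac{w(2)N}{6\mu_*n}-\frac1n=\Omega_\epsilon\Big(\frac1{r^7\ln r}\Big),$$
which exceeds $\delta$ for large $n$. By Propositions 5 and 6, with probability $1-o(1)$ we have $U\le-\delta$ in model $0$ and $U\ge\delta$ in model $1$. By Propositions 6 and 7, the joint laws of the slates and the release have distance $o(1)$.

The sign of an estimate with error below $\delta$ identifies the model on these events. No test does so with average probability above $1/2+o(1)$, which proves the first claim.

Whenever $U>0$, some completion has $D>0$. The evaluator's view has the same law whichever completion is true, so a valid rule announces $B$ with probability at most $\alpha$ on that instance. It therefore announces $B$ with probability at most $\alpha+o(1)$ in model $1$, and hence also in model $0$. Averaging over the instances of model $0$ with $U\le-\delta$ proves the second claim. ∎

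The two theorems determine the growth of the required cohort. Let $n^*(\delta)$ be the least size from which some $\epsilon$-private count release and some rule valid at level $0.05$ prove each margin-$\delta$ comparison with probability at least $0.9$, for every catalog and $h\le n^{1/4}$. For fixed $k\ge2$ and $\epsilon$, and all small $\delta$,
$$\boxed{\ \exp\exp\big(\delta^{-1/8}\big)\ \le\ n^*(\delta)\ \le\ \exp\exp\Big(O\Big(\frac k\delta\ln\frac k\delta\Big)\Big).\ }$$

## V. Related Work

**Ranker comparison from aggregates.** The model, the transportation formulation and the private box are due to Xu, Wang and Zhou [1]. Their bound on the cost of privacy grows with the number of bins and assumes no history exclusions. Their coverage event holds for all rankers at once, including rankers chosen after seeing the noise. Theorem 1 concerns comparisons chosen independently of the noise, and for these it removes the dependence on the catalog.

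**Debiasing and local computation.** The correction $\Gamma-b^2\Gamma''$ comes from [4]. Hillebrand et al. [5] debias multivariate functions under discrete Laplace noise and show that the variance can grow exponentially with the number of counts. Wu and Pagh [9] estimate histogram profiles, which separate over items. Estimating an optimum through local algorithms goes back to Parnas and Ron [10] and Nguyen and Onak [11], and local algorithms for packing programs appear in [12]. Our upper bound combines locality with debiasing. Anchors and item splitting make this possible despite negative contributions, exclusions and popular items.

**Two-party privacy.** A count release is a one-message private protocol. McGregor et al. [8] connected such protocols to unpredictable sources and randomness extraction. They also proved a linear error bound under pure privacy for a specially constructed function of sensitivity one, so low sensitivity alone cannot explain Theorem 1. Under approximate privacy, Chen et al. [13] obtained error $\Omega(n/\log n)$ for a sum of blockwise inner products. Both bounds allow interaction. Theorem 2 gives unnormalized error $n/(\ln\ln n)^8$ for one message and for the transportation value itself. Parity gadgets for graph problems are familiar from streaming lower bounds [14], [15]. Hiding each parity completely would cost order $\log n$ purchases here. Proposition 7 needs only $O_\epsilon(\ln\ln\ln n)$ per edge, because whatever leaks about small clusters cancels.

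**Graphs with matching local statistics.** Kapralov et al. [16] construct graphs with equal small-subgraph statistics and different matching sizes. The two chains and the hierarchy of low-mass decoys in Section IV are modeled on the delusive vertices of [6], which give an exponential query lower bound for matching. A private release can depend on the entire input, so a query bound does not suffice. Proposition 4 supplies exact agreement on exponentially large trees with polynomially bounded weights. Its use of invariant subspaces is in the spirit of [17].

## VI. Discussion

**Relation to other designs.** The lower bound needs privacy, missing links and hidden slates together. Exact counts give the endpoints without error. A merchant who sees the slates can release an endpoint with error $O(1/(\epsilon n))$ when histories are empty, because moving one purchase changes $F$ by at most two. A merchant allowed to release a noisy purchase vector for each identified user lets the evaluator estimate $D$ linearly, with error $O(\sqrt{k/n}/\epsilon)$. Within the three restrictions, no choice of bins, sketches or correlated noise avoids Theorem 2.

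**Scope.** The results are asymptotic and concern one cohort-level release. Theorem 1 gives no useful numerical guarantee at the cohort sizes of [1], and we make no claim about its running time. The hard slates are constructed, so realistic rankers may allow much faster rates. Theorem 2 shows that a faster guarantee must assume something about the slates, the purchases or the catalog. The exact power of $\ln\ln n$, between $1$ and $8$, remains open.

## VII. Conclusion

A single Laplace histogram eventually proves any prespecified comparison that exact counts prove with a fixed margin, regardless of the catalog size. For top-1 slates, the required cohort is polynomial in the inverse margin. From two items per slate onward, it is doubly exponential in a power of the inverse margin, and no other private release of the counts changes this.
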